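# An Axiomatic Classification of Shift-Invariant Clustering on Sparse Proximity Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study rules that partition a graph of real-valued dissimilarities into any prescribed number of connected clusters. No objective function is assumed. The rule is required to be permutation invariant, continuous, correct on noise-free data, local, consistent under the addition of feature channels, and shift invariant. We prove that every such rule minimizes a sum of cluster costs, in which a cluster of $P$ sites pays $P-1$ times a weighted average of its measured dissimilarities, and we determine exactly which weights occur. The result holds on every class of graphs that is closed under induced subgraphs and disjoint unions and contains the complete graphs. Under a sensitivity condition equivalent to positivity of the weights, it also holds for rules defined only on graphs of degree at most $d$, for any $d\ge6$. For rules defined only on complete data, the six requirements single out $K$-means.

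**Index Terms**—Pairwise clustering, sparse proximity data, shift invariance, axiomatic characterization, $K$-means.

## 1 Introduction

The choice of an *objective function* is the central modeling decision in unsupervised segmentation. Hofmann, Puzicha, and Buhmann [1] approached it through invariance. They added the dissimilarities of several filter channels on a sparse graph of image sites and asked that the segmentation be independent of the origin of the dissimilarity scale. Their Proposition 1 lists the *shift-invariant* cost functions of a prescribed form: linear in the data, additive over clusters, blind to dissimilarities between clusters, and normalized by a function of three counts. The later theory in [2] also starts from an additive cost. This leaves open whether a reasonable method has to be of this form, or has to minimize anything at all.

Following Kleinberg [3], one can impose axioms directly on the *output* of a method. This approach has characterized single linkage [4] and linkage methods in general [5], and it has produced a taxonomy of standard algorithms [6]. The axioms for graph clustering in [7] concern a quality function that is given in advance. We show that conditions on the output alone determine the form of the cost function, also for sparse data. Three things have to be established:

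1) The rule minimizes a function that is *linear* in the data.
2) This function is a sum of *intracluster* terms, none of which depends on the surrounding graph or on the number of clusters.
3) Shift invariance fixes the *normalization* of each term.

The analysis in [1] concerns the third step. The main difficulty lies in the first.

Our key axiom is borrowed from voting theory, with feature channels in the role of electorates. It is the consistency condition of Smith [8] and Young [9], which has also been used for rankings [10] and consensus partitions [11]. It makes decision regions convex. A tiling by convex regions, however, need not come from minimizing linear functions [12], and Dong and Lederer [13] describe the related difficulty for committee elections. We overcome it by placing a specially designed data set, a *switch*, beside the given one. The switch either releases a prescribed number of clusters or releases none, and the threshold at which it flips is the optimal cost.

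Section 2 defines the axioms and Section 3 states the classification. Section 4 constructs the objective function, and Section 5 discusses examples. Proofs are collected in the Appendix.

## 2 Proximity Data and Clustering Rules

A *domain* $\mathcal G$ is a class of finite simple graphs closed under isomorphisms, induced subgraphs, and disjoint unions. Data on a graph $G=(V,E)\in\mathcal G$ with $N$ sites are a vector $D\in\mathbb R^E$. We identify a set of sites with the subgraph it induces, and write $D\oplus D'$ for data on a disjoint union.

Throughout, a *partition* is a partition of $V$ into nonempty *connected* clusters. Singletons are allowed. The *ideal data* $\delta_\Pi$ of a partition $\Pi$ equal $0$ on edges inside clusters and $1$ on all other edges. The indicator vector of an edge $e$ is $\chi_e$.

A *clustering rule* $F$ specifies a nonempty set $F_K(D)$ of partitions with $K$ clusters for every $G\in\mathcal G$, every $D$, and every $K$ between the number of components of $G$ and $N$. Several outputs represent a tie. We say that $\Pi$ is *selected* for $D$ if $\Pi\in F_{|\Pi|}(D)$, and we denote the set of these $D$ by $R_\Pi$. The rule is *admissible* if it has the following properties.

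**(A1) Permutation invariance.** $F$ commutes with graph isomorphisms.

**(A2) Continuity.** Every $R_\Pi$ is closed.

**(A3) Faithfulness.** $F_{|\Pi|}(\delta_\Pi)=\{\Pi\}$ for every partition $\Pi$.

**(A4) Locality** [5]. If $\Pi$ is selected for $D$, every nonempty subcollection of $\Pi$ is selected for the restriction of $D$ to the sites it covers.

**(A5) Channel consistency.** If $F_K(D)\cap F_K(D')\neq\emptyset$, then $F_K(D+D')=F_K(D)\cap F_K(D')$.

Thus, when two channels can agree on a segmentation, their sum yields exactly the segmentations on which they agree. The rule is *shift invariant* if $F_K(D+c)=F_K(D)$ for every constant $c$.

A *probe* is a separate edge $ab$ carrying a value $t$. In a partition it is *closed* if $\{a,b\}$ is a cluster, and *open* otherwise. We omit inner braces in lists of clusters, as in $\{X,a,b\}$ and $\{A,B,ab\}$.

The rule is *sensitive* if $\{X,a,b\}$ is never selected for $\chi_e\oplus0$, where $e$ is an edge of a connected graph $X$. In words, a group with one positive dissimilarity is split before a pair of identical sites is. Our results for sparse data assume

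**(H)** Either $\mathcal G$ contains all complete graphs, or $\mathcal G$ contains all graphs of maximum degree at most six and $F$ is sensitive.

## 3 Classification of Clustering Rules

A *weight system* assigns a vector $\omega_X\in\mathbb R^{E(X)}$ to each connected $X\in\mathcal G$. It has to be invariant under isomorphisms, equal $1$ when $X$ is a single edge, and satisfy

$$\langle\omega_X,\delta_\Sigma\rangle>0\quad\text{for every partition }\Sigma\ne\{X\}\text{ of }X. \tag{1}$$

Positive weights satisfy (1) automatically. Define

$$\mathcal H_\omega(\Pi,D)=\sum_{C\in\Pi}\ \sum_{e\in E(C)}\omega_C(e)\,D_e. \tag{2}$$

We say that $F$ *minimizes* a cost function if $F_K(D)$ is always the set of all its minimizers among partitions with $K$ clusters.

**THEOREM 1.** *Assume (H). The rule $F$ is admissible and shift invariant if and only if it minimizes $\mathcal H_\omega$ for a weight system with*

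$$\sum_{e\in E(X)}\omega_X(e)=|X|-1\quad\text{for all connected }X\in\mathcal G. \tag{3}$$

*The weight system is unique. All its weights are positive if and only if $F$ is sensitive.*

For the form (2), shift invariance can be replaced by a condition on a single data set. Call $F$ *cohesive* if $\{123,4\}$ is the only bipartition selected on the complete graph with four sites when $D_{12}=D_{13}=-1$ and the other entries vanish.

**THEOREM 2.** *Assume (H). The rule $F$ is admissible and cohesive if and only if it minimizes $\mathcal H_\omega$ for a weight system that gives each edge of the triangle a weight greater than $1/2$.*

Call $F$ *monotone* if a selected partition stays selected when entries inside its clusters decrease and entries between them increase. This is Kleinberg's consistency axiom [3].

**COROLLARY 1.** *Assume (H). The rule $F$ is admissible and monotone if and only if it minimizes the graph partitioning cost $\sum_{C\in\Pi}\sum_{e\in E(C)}D_e$. In particular, no such rule is shift invariant.*

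A characterization of this cost was left open in [4], for positive and complete data. Corollary 1 gives one for signed data on domains satisfying (H).

The axioms also make sense for a rule that accepts only complete graphs, although these do not form a domain.

**THEOREM 3.** *A rule defined on the complete graphs is admissible and shift invariant if and only if it minimizes*

$$\mathcal H^{\rm km}(\Pi,D)=\sum_{C\in\Pi}\frac1{|C|}\sum_{\{i,j\}\subset C}D_{ij}.$$

For $D_{ij}=\|x_i-x_j\|^2$, this is the $K$-means cost. Adding channels then means concatenating feature vectors, and a shift means appending the vertices of a regular simplex.

**COROLLARY 2.** *Let a rule be defined on the squared Euclidean distance matrices of all finite point configurations, in all dimensions. If it satisfies (A1)–(A5) there and is invariant under positive shifts, then it minimizes the $K$-means cost.*

The shift invariance of $K$-means and the Euclidean embedding by a constant shift are known [14]. The content of Theorem 3 is uniqueness.

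## 4 Construction of the Objective Function

In this section $F$ is admissible and (H) holds. A probe measures how strongly the rule prefers to split a group.

**PROPOSITION 1.** *Let $X$ be connected with at least two sites. There are linear forms $\lambda_{A,B}$, indexed by the bipartitions of $X$ and equivariant under its automorphisms, such that $F_2(D)$ is the set of maximizers of $\lambda_{A,B}(D)$. Put $s_X=\max\lambda_{A,B}$. For the data $D\oplus t$,*

1) *$\{X,a,b\}$ is selected if and only if $t\ge s_X(D)$;*
2) *$\{A,B,ab\}$ is selected if and only if $t\le s_X(D)$ and $\{A,B\}\in F_2(D)$.*

We call $s_X$ the *price* of $X$. For $K$-means, $\lambda_{A,B}$ is twice Ward's merging cost [15]. On small complete graphs the price can be calculated directly. Let $D(C)$ denote the sum of the entries inside $C$.

**PROPOSITION 2.** *There is a number $\theta>0$ with the following properties. Put $h(C)=0$, $D(C)$, $\theta D(C)$ for $|C|=1,2,3$, respectively. On complete graphs with at most four sites, $F_2$ minimizes $h(A)+h(B)$. On those with at most three sites, $\lambda_{A,B}=h(A\cup B)-h(A)-h(B)$. The rule is cohesive if and only if $\theta>1/2$. Shift invariance implies $\theta=2/3$, and monotonicity implies $\theta=1$.*

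This suffices to build the switch. Call a partition *$\varepsilon$-stable* for given data if

- (S1) every cluster with at least two sites has price at most $\varepsilon$;
- (S2) every union of two adjacent clusters has price at least $-\varepsilon$;
- (S3) any two adjacent clusters form a selected bipartition of their union.

**PROPOSITION 3.** *Let $\theta>1/2$ and $m\ge1$. There are a graph in $\mathcal G$ with $3m+2$ sites, data $Y(t)$ depending affinely on $t\in[-1,1]$, a number $\varepsilon>0$, and partitions $\Gamma_0,\Gamma_1$ with $m+1$ and $2m+2$ clusters, such that every $\varepsilon$-stable partition for $Y(t)$ is $\Gamma_0$ or $\Gamma_1$. Moreover, $\Gamma_0$ is not $\varepsilon$-stable at $t=1$, and $\Gamma_1$ is not $\varepsilon$-stable at $t=-1$.*

When the switch shares a fixed number of clusters with another graph, all $K$-partitions of that graph compete against one common alternative. This yields linearity.

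**PROPOSITION 4.** *Let $\theta>1/2$, let $G\in\mathcal G$ have $c$ components, and let $c+2\le K\le N$. There are linear forms $\Phi_\Pi$, equivariant under the automorphisms of $G$, such that $F_K(D)$ is the set of minimizers of $\Phi_\Pi(D)$.*

These forms could still involve edges between clusters, and they could be unrelated for different $G$ and $K$. The last step removes both possibilities.

**PROPOSITION 5.** *If $\theta>1/2$, then $F$ minimizes $\mathcal H_\omega$ for a unique weight system $\omega$.*

## 5 Examples

### 5.1 Averaging Sparse Data

Theorem 1 fixes the dependence on the cluster size $P$ and leaves the method of averaging free. With $d_i$ denoting degrees inside the cluster $C$, the two averages of [1] give

$$\omega^A_C(ij)=\frac{P-1}{P}\Big(\frac1{d_i}+\frac1{d_j}\Big),\qquad \omega^B_C(ij)=\frac{P-1}{|E(C)|}.$$

In the notation of [1], the resulting costs are $\mathcal H^{\rm pro}-(K/N)\mathcal H^{\rm con}$. Other combinations of these two terms are invariant in [1] because singletons are excluded there.

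Effective resistances in $C$ provide a third solution, since they sum to $P-1$ over the edges by Foster's theorem [16]. By uniqueness, different weight systems define different rules. Hence the six axioms cannot decide between the two averages of [1].

### 5.2 Independence of the Axioms

Each of the following rules on all graphs satisfies the five axioms other than the one named. Each differs from $K$-means on complete graphs.

- *Shift invariance:* use $\omega\equiv1$.
- *(A1):* use $\omega^B$, but give one particular labeled triangle the weights $3/2,1/4,1/4$.
- *(A2):* use $\omega^B$ and break ties by minimizing $\sum_C|C|^2$.
- *(A3):* select every partition.
- *(A4):* for $K<N$, minimize the mean of all intracluster entries, pooled over the clusters.
- *(A5):* minimize the total weight of minimum spanning trees of the clusters, which is single linkage.

## 6 Conclusion

Under (H), linearity, additivity, the restriction to intracluster data, and the factor $P-1$ all follow from requirements on the returned partitions. On complete data nothing is left to choose. Since Euclidean $2$-means is NP-hard when the dimension is part of the input [17], no rule satisfying the axioms of Theorem 3 can be evaluated in polynomial time unless $\mathrm P=\mathrm{NP}$.

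The proofs use data sets of every size and all numbers of clusters. They do not cover rules defined only on subgraphs of a pixel grid. We also do not know whether (2) holds for admissible rules with $\theta\le1/2$. None of those rules is shift invariant.

## APPENDIX

We begin with three lemmas on admissible rules.

**LEMMA 1.** *(a) $F_K(\alpha D)=F_K(D)$ for $\alpha>0$. Every $R_\Pi$ is a convex cone containing $0$.*

*(b) $F_K(D')\subset F_K(D)$ for all $D'$ near $D$. In particular, $\delta_\Pi$ is interior to $R_\Pi$.*

*(c) If $\Pi\in F_K(D)$, then $F_K(D+\eta\delta_\Pi)=\{\Pi\}$ for all $\eta>0$.*

PROOF. By (A5), $F_K(nD)=F_K(D)$ for positive integers $n$. This extends to rational factors and, by (A2), to real ones. Each $R_\Pi$ is nonempty by (A3), closed, and closed under addition, which proves (a). Part (b) holds because there are finitely many closed sets $R_\Pi$. Part (c) follows from (A3) and (A5). □

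**LEMMA 2.** *For two probes with values $t,t'$, the partition closing only the first is selected if and only if $t\le t'$.*

PROOF. There are two partitions with three clusters. For $(t,t)$ both are selected, by (A1). For $(0,u)$ with $u>0$, only the one closing the first probe is selected, by (A3). Add these data and apply (A5). The case $t>t'$ is symmetric. □

**LEMMA 3.** *Let $\Omega$ be the partition of $G$ into components, and let $|\Omega|<K\le N$. On a second graph, let $W(t)$ be data affine in $t\in[-1,1]$, and let $\Gamma,\Gamma'$ be partitions with $K+|\Gamma|=|\Omega|+|\Gamma'|=:\tilde K$. Put $\Theta=\Omega\cup\Gamma'$. Suppose that for all $D$ in an open Euclidean ball $\mathcal B$ about $0$,*

$$F_{\tilde K}(D\oplus W(t))\subset\{\Theta\}\cup\{\Pi\cup\Gamma:|\Pi|=K\},$$

*and that this set equals $\{\Theta\}$ at $t=1$ and omits $\Theta$ at $t=-1$.*

*Then there are equivariant linear forms $\lambda_\Pi$ such that $F_K(D)$ is the set of maximizers of $\lambda_\Pi(D)$. There is a constant $g_0$ such that, with $g=g_0+\max\lambda_\Pi$ and $D\in\mathcal B$, the partition $\Theta$ is selected exactly when $t\ge g(D)$, and $\Pi\cup\Gamma$ is selected exactly when $t\le g(D)$ and $D\in R_\Pi$.*

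PROOF. Let $g(D)>-1$ be the least $t$ at which $\Theta$ is selected. Since $R_\Theta$ is convex, $g$ is convex, and hence continuous on $\mathcal B$. For $t>g(D)$, only $\Theta$ is selected, by (A5) applied to positive multiples of the data at $g(D)$ and at $1$. For $t<g(D)$, every selected partition is $\Pi\cup\Gamma$ with $D\in R_\Pi$, by (A4).

Conversely, let $D\in R_\Pi$ and $t<g(D)$. By Lemma 1(c), $\Pi\cup\Gamma$ is selected at $(D+\eta\delta_\Pi,t)$ for small $\eta>0$. Taking limits shows that it is selected exactly on $\{D\in R_\Pi,\ t\le g(D)\}$.

This set is convex, so $g$ is also concave on $R_\Pi\cap\mathcal B$. Hence $g=g(0)+\lambda_\Pi$ there, for a unique linear form $\lambda_\Pi$. A convex function dominates any affine function with which it agrees on an open set. Therefore $g=g(0)+\max\lambda_\Pi$, and every member of $F_K(D)$ is a maximizer.

Now let $\Pi$ be a maximizer at $D\in\mathcal B$. Choose $D'\in\mathcal B$ interior to $R_\Pi$, and $\eta\in(0,1)$ with $D''=(1-\eta)D'+\eta D\in R_\Pi$. Then $(D'',g(D''))$ is a proper convex combination of $(D',g(D'))$ and $(D,g(D))$, and both of these select $\Theta$. The combination selects $\Pi\cup\Gamma$. By (A5), so does $(D,g(D))$, and thus $\Pi\in F_K(D)$.

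Scaling extends the description of $F_K$ to all $D$. Equivariance holds because $g$ is invariant under automorphisms of $G$. □

**PROOF OF PROPOSITION 1.** The data $0\oplus1$ are ideal for $\Theta=\{X,a,b\}$. If $\Theta$ were selected for $0\oplus(-1)$, then (A5) would give $F_3(0)=\{\Theta\}$, contradicting Lemma 1(a). By Lemma 1(b), Lemma 3 applies with a probe as the second graph. Here $g(0)=0$, since $\Theta$ is selected for $0\oplus0$ and for no $0\oplus t$ with $t<0$. Scaling gives the statement for all $(D,t)$. □

**PROOF OF PROPOSITION 2.** For two sites, use Lemma 2. On four sites, equivariance gives

$$\lambda_{123,4}=c_1D(1234)-\alpha D(123),\qquad \lambda_{12,34}=c_2D(1234)-\beta(D_{12}+D_{34}).$$

Comparing partitions of the same shape on ideal data shows that $\alpha,\beta>0$.

Put $\Sigma_1=\{123,4\}$ and $\Sigma_2=\{12,34\}$, and consider $D=x\delta_{\Sigma_1}+y\delta_{\Sigma_2}$ with $x,y>0$ and $x+y=1$. The triple $123$ has sum $2y$, and the other triples have sum $2x+2y$. The matching $\Sigma_2$ has sum $x$, and the other matchings have sum $x+2y$. So only $\Sigma_1$ and $\Sigma_2$ can be selected. Each is the only selection near one end of the segment. Therefore both are selected at some interior point $D^*$.

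A three-cluster partition of four sites is determined by its one pair. By (A4) and (A3) on triples, a pair selected for $\delta_{\Sigma_i}$ lies inside a cluster of $\Sigma_i$. By (A1), all such pairs are selected. Thus (A5) gives $F_3(D^*)=\{\{12,3,4\}\}$, and the same holds near $D^*$.

Let $\ell=\lambda_{123,4}-\lambda_{12,34}$, a nonzero form vanishing at $D^*$. For $D$ near $D^*$, the price of $123$ is $\lambda_{12,3}(D)$. By locality, $F_4(D\oplus t)$ can contain only $\{12,3,4,ab\}$ and partitions consisting of a member of $F_2(D)$ and the open probe.

Suppose $\ell(D)>0$. Every $t<\lambda_{12,3}(D)$ excludes $\{123,4,a,b\}$. Then $\{12,3,4,ab\}$ is selected, which implies $t\le D_{34}$. Hence $\lambda_{12,3}(D)\le D_{34}$.

Suppose $\ell(D)<0$. Every $t<D_{34}$ excludes $\{12,34,a,b\}$, and so implies $t\le\lambda_{12,3}(D)$. Hence $D_{34}\le\lambda_{12,3}(D)$.

The nonzero form $D_{34}-\lambda_{12,3}$ therefore vanishes on an open subset of $\ker\ell$ and is a multiple of $\ell$. The coefficient of $D_{14}$ gives $c_1=c_2$. The coefficient of $D_{34}$ shows that the multiple is $1/\beta$. Thus $\lambda_{12,3}=\theta D(123)-D_{12}$ with $\theta=\alpha/\beta$, and the assertions about $h$ follow.

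Cohesion now reads $-2\theta<-1$. A shift-invariant rule selects both $\Sigma_1$ and $\Sigma_2$ for $D\equiv1$, so $3\theta=2$. A monotone rule selects both for $-\chi_{12}$, since it does so for $0$. This gives $\theta=1$. □

**PROOF OF PROPOSITION 3.** Put

$$x=\frac{\theta+1}{2\theta-1}>\frac12,\qquad \rho=\frac1{x+4},\qquad \varepsilon=\rho^{m+1}.$$

The sites form the sets $T_0=\{u_0,u_1\}$ and $T_i=\{v_i,w_i,u_{i+1}\}$ for $1\le i\le m$. If $\mathcal G$ contains all complete graphs, use the complete graph. Otherwise, use the union of the cliques $T_{i-1}\cup\{v_i\}$ and $T_i\cup\{u_i\}$ for $1\le i\le m$, which has maximum degree at most six. Assign

$$Y_{u_0u_1}=t,\quad Y_{u_iv_i}=-(x+3)\rho^i,\quad Y_{v_iw_i}=Y_{v_iu_{i+1}}=-x\rho^i,\quad Y_{w_iu_{i+1}}=\rho^i.$$

Then $h(T_i)=-(x+1)\rho^i$ for $i\ge1$. Call $\{u_i,v_i\}$ a *link*, and call the edges not yet assigned *barriers*.

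Every connected induced subgraph $X$ has $s_X(\chi_e)>0$ for each of its edges. In the bounded-degree case, this is sensitivity. In the complete case, (A3), sublinearity of $s_X$, and symmetry give

$$0<s_X(\delta_{\{u,X-u\}})\le(|X|-1)\,s_X(\chi_e).$$

Order the barriers and choose their values successively. Make each so large that every connected set whose last barrier it is has price greater than $\varepsilon$, for all $t\in[-1,1]$. This is possible because $s_X(M\chi_e+D)\ge Ms_X(\chi_e)-s_X(-D)$.

Consider an $\varepsilon$-stable partition. By (S1), no cluster contains a barrier. A cluster properly containing the link $\{u_i,v_i\}$ would contain another site of $T_{i-1}$ or $T_i$, and hence a barrier. So every cluster is a link or lies in some $T_i$. Also by (S1), $\{w_i,u_{i+1}\}$ is not a cluster.

Call $u_i$ *bound* if it shares a cluster with another site of $T_{i-1}$, and *free* otherwise. All comparisons below take place in cliques, so Proposition 2 applies.

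*If $u_i$ is free and $i\le m$, then its link is a cluster.* Otherwise $u_i$ is a singleton, and $v_i$ lies in a cluster $C\subset T_i$. If $|C|=1$, the link violates (S2). If $|C|=2$, moving $v_i$ to $u_i$ lowers the cost from $-x\rho^i$ to $-(x+3)\rho^i$. If $|C|=3$, it lowers the cost from $-(x+1)\rho^i$ to $-(x+2)\rho^i$. Both violate (S3). It follows also that $w_i$ is a singleton and $u_{i+1}$ is free.

*If $u_i$ is bound and $i\le m$, then $T_i$ is a cluster.* The cluster $C$ of $v_i$ lies in $T_i$. If $w_i\notin C$, then $w_i$ is a singleton. By (S3), the price of $C\cup\{w_i\}$ is then $-x\rho^i$ or $-\rho^i$, violating (S2). Suppose $C=\{v_i,w_i\}$. A singleton $u_{i+1}$ violates (S2) in the same way. Otherwise $u_{i+1}$ lies in its link. These two clusters have cost $-x\rho^i-(x+3)\rho^{i+1}>h(T_i)$, violating (S3). Hence $C=T_i$, and $u_{i+1}$ is bound.

According to whether $u_1$ is bound or free, the partition is therefore $\Gamma_0=\{T_0,\dots,T_m\}$, or the partition $\Gamma_1$ consisting of all links and $m+2$ singletons. At $t=1$, the cluster $T_0$ violates (S1). At $t=-1$, the clusters $\{u_0\}$ and $\{u_1,v_1\}$ violate (S3), because $(x+3)\rho<1$. □

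**PROOF OF PROPOSITION 4.** Take the switch with $m=K-c-1$, and put $n=N+3m+2$. Let $W(t)$ consist of $Y(t)$, $n$ probes of value $-\varepsilon$, and $n$ probes of value $\varepsilon$. Choose a ball $\mathcal B$ on which all prices of connected subsets of $G$ have absolute value less than $\varepsilon$.

Consider a partition with $c+2m+2+3n$ clusters selected for $D\oplus W(t)$, where $D\in\mathcal B$. Suppose it closes $n+j$ probes. Then $G$ and the switch together have $c+2m+2+j$ clusters. Both this number and $c+2m+2$ lie in $[1,n]$, so $|j|<n$. Thus some probe is open and some probe is closed.

By (A4) and Proposition 1, the partition of the switch is $\varepsilon$-stable. Hence it is $\Gamma_0$ or $\Gamma_1$, and $G$ has $K+j$ or $c+j$ clusters, respectively.

If $j>0$, a probe of value $\varepsilon$ is closed and $G$ has two adjacent clusters. Their union would have price at least $\varepsilon$. If $j<0$, a probe of value $-\varepsilon$ is open and $G$ has a cluster with at least two sites. Its price would be at most $-\varepsilon$. Both contradict the choice of $\mathcal B$.

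Thus $j=0$, and by Lemma 2 exactly the negative probes are closed. The partition is now either $\Gamma_0$ with a $K$-partition of $G$, or $\Gamma_1$ with the components of $G$, in both cases with this fixed partition of the probes. Proposition 3 excludes the first alternative at $t=1$ and the second at $t=-1$. Apply Lemma 3 and put $\Phi_\Pi=-\lambda_\Pi$. □

**PROOF OF PROPOSITION 5.** Write $r(\Pi)=N-|\Pi|$.

*Step 1: A rule with a price in place of $K$.* Let $F^*(D,t)$ be the set of partitions $\Pi$ of $G$ such that, for all $k,l\ge0$, the partition consisting of $\Pi$, $k$ closed probes, and $l$ open probes is selected when all probes have value $t$.

This set is nonempty. Indeed, add $2n+N$ probes and take a selected partition with $r=n+N$. It has at least $n$ probes of each kind. Some $\Pi$ occurs for infinitely many $n$, and (A4) puts it in $F^*(D,t)$.

The rule $F^*$ inherits locality, closedness, and scale invariance in $(D,t)$, and hence also Lemma 1(b). For connected $X$,

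$$\{X\}\notin F^*(\delta_\Sigma,0)\quad\text{whenever }\Sigma\ne\{X\}. \tag{4}$$

To see this, add $|\Sigma|-1$ probes of value $0$. The data are ideal for $\Sigma$ with all probes closed. The partition $\{X\}$ with all probes open has the same number of clusters, so (A3) excludes it.

*Step 2: One family of forms for all $K$.* We construct linear forms $\Psi^G_\Pi$, with the zero form for the partition into singletons, such that

$$F_K(D)=\operatorname*{arg\,min}_{|\Pi|=K}\Psi^G_\Pi(D),\qquad F^*(D,t)\subset\operatorname*{arg\,min}_{\Pi}\big[\Psi^G_\Pi(D)-t\,r(\Pi)\big]. \tag{5}$$

Add $N+2$ probes $f$ with values $t_f$, and consider partitions with $r=N$. Each consists of a partition $\Pi$ of $G$ and a set $\Lambda$ of $|\Pi|$ closed probes. Open and closed probes are always present. Proposition 4 applies, and equivariance gives forms

$$\Psi_\Pi(D)+\alpha_\Pi\sum_{f\in\Lambda}t_f+\beta_\Pi\sum_{f\notin\Lambda}t_f.$$

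For the data $\chi_f$, Lemma 2 forces $f$ to be open. Conversely, let $\Xi$ be any of these partitions with $f$ open. For $\chi_f+\eta\delta_\Xi$ with small $\eta>0$, the probe $f$ is still open, so (A4) and (A3) force $\Xi$. By Lemma 1(b), $\Xi$ is selected for $\chi_f$.

Thus all $\beta_\Pi$ equal one number $\beta$, and $\alpha_\Pi>\beta$. The same argument for $-\chi_f$ shows that all $\alpha_\Pi$ are equal. After subtracting a common form and rescaling, the forms become $\Psi^G_\Pi(D)+\sum_{f\in\Lambda}t_f$, with $\Psi^G=0$ for the partition into singletons.

Setting all $t_f=t$ proves the second part of (5). For the first part, give $K$ probes the value $-L$ and the others the value $L$, with $L$ large. By (A4), every minimizer of $\Psi^G_\Pi(D)$ among $K$-partitions lies in $F_K(D)$. Conversely, by Lemma 1(c), any $\Pi\in F_K(D)$ is then the minimizer at $D+\eta\delta_\Pi$. Let $\eta\to0$.

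*Step 3: Additivity.* For connected $X$, define $\omega_X$ by $\langle\omega_X,D\rangle=\Psi^X_{\{X\}}(D)$. We prove

$$\Psi^G_\Pi=\mathcal H_\omega(\Pi,\cdot) \tag{6}$$

by induction on $r(\Pi)$, for all $G$ simultaneously. The case $r=0$ is clear. Otherwise, fix $C\in\Pi$ with at least two sites and a bipartition $\Sigma_0$ of $C$. For a partition $\Sigma$ of $C$, let $\Pi_\Sigma$ be $\Pi$ with $C$ replaced by $\Sigma$.

On a connected set not contained in a cluster of $\Pi$, the data $\delta_\Pi$ are ideal for a partition with several clusters. By (4) and locality, $F^*$ therefore returns only refinements of $\Pi$ on a convex open neighborhood $\mathcal U$ of $(\delta_\Pi,0)$. By (5), a connected set with zero data stays whole at every positive price.

Choose $t_1>0$ with $(\delta_\Pi,t_1)\in\mathcal U$. Then $F^*(\delta_\Pi,t_1)=\{\Pi\}$. Let $Z_0=\delta_\Pi+\eta\delta_{\Sigma_0}$, where the second term is supported in $C$. For small $\eta>0$, we have $\{Z_0\}\times[0,t_1]\subset\mathcal U$ and $F^*(Z_0,t_1)=\{\Pi\}$. By (4), locality, and closedness, there is $t_0\in(0,t_1)$ with $\Pi\notin F^*(Z_0,t_0)$. For $t\in[t_0,t_1]$, every member of $F^*(Z_0,t)$ has the form $\Pi_\Sigma$.

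By closedness and compactness, these statements about $F^*$ hold for all $Z$ near $Z_0$. Fix such a $Z$. Since $[t_0,t_1]$ is connected, there is a $t$ at which $F^*(Z,t)$ contains both $\Pi$ and some $\Pi_\Sigma\ne\Pi$. By locality, $F^*(Z|_C,t)$ contains $\{C\}$ and $\Sigma$. Applying (5) twice gives

$$\Psi^G_\Pi(Z)-\Psi^G_{\Pi_\Sigma}(Z)=t\,(|\Sigma|-1)=\langle\omega_C,Z|_C\rangle-\Psi^C_\Sigma(Z|_C).$$

The induction hypothesis applies to $\Pi_\Sigma$ and to $\Sigma$, so (6) holds at $Z$. Linear forms that agree on an open set are equal, which proves (6).

*Step 4: The weights.* By (5) and (6), $F$ minimizes $\mathcal H_\omega$. For a single edge with value $D$, Lemma 2 shows that $F^*$ keeps it whole when $D<t$ and splits it when $D>t$. By (5), its weight is $1$. The ideal data used for (4) now give (1). Finally, Proposition 1 yields

$$\langle\omega_X,D\rangle=s_X(D)+\min_{\{A,B\}}\mathcal H_\omega(\{A,B\},D). \tag{7}$$

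This identity holds for every weight system representing $F$. Induction on $|X|$ shows that $\omega$ is invariant under isomorphisms and unique. □

**PROOF OF THEOREMS 1 AND 2.** A rule minimizing $\mathcal H_\omega$ satisfies (A1) by invariance, (A2) and (A5) by linearity, and (A4) by additivity. On $\delta_\Pi$, the partition $\Pi$ costs zero. Any other partition with equally many clusters has a cluster not contained in one of $\Pi$, so its cost is positive by (1). This proves (A3). The number $\theta$ of this rule is the weight of a triangle edge. Theorem 2 now follows from Propositions 2 and 5.

Under (3), a shift by $c$ adds $c(N-K)$ to every cost, so the rule is shift invariant. Conversely, an admissible shift-invariant rule has $\theta=2/3$, and Proposition 5 applies. Add $|X|-1$ probes to a connected graph $X$ and take $D\equiv1$. Every partition is selected. Compare $\{X\}$ with all probes open to the singletons of $X$ with all probes closed. This gives (3).

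Every edge $e$ of $X$ is cut by some bipartition: delete $e$ from a spanning tree containing it. If all weights on smaller graphs are positive, (7) therefore gives $\omega_X(e)=s_X(\chi_e)$. By induction, positivity is equivalent to sensitivity. □

**PROOF OF COROLLARY 1.** An admissible monotone rule has $\theta=1$, so Proposition 5 applies. Let $e$ be an edge of a connected graph $X$, and add $|X|-2$ probes. Compare $\{X\}$ with all probes open to the partition whose only nonsingleton clusters are $e$ and the probes. Both are selected for $0$, and hence for $-\chi_e$. Thus $\omega_X(e)=1$.

Conversely, for $\omega\equiv1$, a change permitted by monotonicity lowers the cost of the selected partition at least as much as that of any other. These weights violate (3) on a triangle. □

**PROOF OF THEOREM 3.** The weights $\omega_X\equiv2/|X|$ show that the $K$-means rule satisfies the axioms. For the converse, we extend $F$ to disjoint unions of complete graphs. Lemma 1 remains valid. Write $D\oplus_LD'$ for the complete data with all cross entries equal to $L$, and $\delta_S$ for $\delta_{\{S,V\setminus S\}}$.

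*Step 1: For $K\ge2$, every member of $F_K(\delta_S)$ refines $\{S,V\setminus S\}$.* Otherwise, restrict to a cluster meeting both sides and one further cluster. This contradicts (A3). By Lemma 1, the same conclusion holds for $D\oplus_LD'$ when $L$ is large.

In particular, only two partitions with three clusters compete for two distant pairs $t\oplus_Lt'$. They tie when $t=t'$. Moreover, $0\oplus_L1$ is the sum of ideal data and $0\oplus_{L-1}0$. So the proof of Lemma 2 applies to distant pairs.

*Step 2: For zero data on a set $U$,*

$$F_3(0_U\oplus_Lt)=\{\{U,a,b\}\}\quad\text{if }0<t\le L. \tag{8}$$

Attach single sites $c,d$ to form $D_1=(0_U\oplus_{L_1}c)\oplus_{L_2}d$, where $1\ll L_1\ll L_2$. By Step 1 and locality, $c$ and $d$ are singletons in every selected partition with at least three clusters.

Take $t>L_2$ and a member of $F_5(D_1\oplus_Lt)$, with $L$ large. It cannot close $ab$, because the closer pair $cd$ would be open. So it is $\{U,c,d,a,b\}$. By locality and the limit $L\to\infty$, $\{U,a,b\}$ is selected for $\delta_U=0_U\oplus_10$. Adding a multiple of its ideal data $0_U\oplus_11$ gives (8).

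*Step 3: If $|U|\ge2$ and $t<0<L$, then $\{U,a,b\}$ is not selected for $0_U\oplus_Lt$.* Otherwise, (8) and (A5) make it the only member of $F_3(\delta_U)$. It is then the only member of $F_3(D\oplus_Lt')$ for any fixed $D,t'$ and large $L$.

To refute this, take $u\in U$ and a pair $cd$ of value $1$. Form $D_2=(0_{U-u}\oplus_{L_1}1)\oplus_{L_2}u$, where $1\ll L_1\ll L_2$. By Steps 1 and 2, its selected partitions with three and four clusters are $\{U-u,cd,u\}$ and $\{U-u,c,d,u\}$. For large $L$, a member of $F_5(D_2\oplus_L\frac12)$ cannot close $cd$ and open $ab$. So it is $\{U-u,c,d,u,ab\}$. By locality, $\{U-u,u,ab\}$ is selected, a contradiction.

*Step 4: If $Z\ge0$ vanishes exactly on the pairs inside clusters of $\Pi$, then $\Pi$ is selected for $Z$.* We may assume $K=|\Pi|\ge2$. Choose $t>0$ smaller than the mean entry of $Z$ on every subset on which $Z$ is not identically zero. Attach $N$ pairs of value $t$, one after another, each sufficiently far from everything before it.

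Take a selected partition with $K+2N$ clusters. Step 1 and locality allow us to remove the pairs in reverse order, since at least $K$ clusters always remain. We obtain a selected partition $\Pi'$ of $V$ with $K+j$ clusters, where $j<N$ is the number of closed pairs. In particular, some pair is open.

Suppose a cluster $U\in\Pi'$ has mean entry $\mu>0$. Then $\{U,a,b\}$ is selected for $Z|_U\oplus_Lt$. Average over the permutations of $U$ and shift by $-\mu$. It is then selected for $0_U\oplus_{L-\mu}(t-\mu)$, contradicting Step 3. So $\Pi'$ refines $\Pi$.

If $j>0$, two clusters of $\Pi'$ inside one cluster of $\Pi$, together with a closed pair, contradict (8). Hence $\Pi'=\Pi$.

*Step 5: The extension.* If $\Pi$ refines $\Sigma$, apply Step 4 to $\delta_\Sigma+\eta\delta_\Pi$ and let $\eta\to0$. This shows that $\Pi$ is selected for $\delta_\Sigma$. For $|\Sigma|\ge2$ we have $2\delta_\Sigma=\sum_{S\in\Sigma}\delta_S$. By Step 1 and (A5), $F_K(\delta_\Sigma)$ therefore consists exactly of the refinements of $\Sigma$ with $K$ clusters, whenever $K\ge|\Sigma|$.

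Let $D$ be data on a disjoint union of complete graphs with component partition $\Sigma$. Let $D^L$ be obtained by filling the missing entries with $L$. For large $L$, locally uniformly in $D$, Lemma 1 gives $F_K(D^L)\subset F_K(\delta_\Sigma)$. By (A5), this set does not change when $L$ increases further. Call it $\tilde F_K(D)$.

The rule $\tilde F$ extends $F$ and inherits (A1), (A2), (A4), (A5), and shift invariance. It satisfies (A3) because filled ideal data equal $\delta_\Pi+(L-1)\delta_\Sigma$. Theorem 1 applies. On a complete graph $X$, invariance and (3) force $\omega_X\equiv2/|X|$, so $\mathcal H_\omega=2\mathcal H^{\rm km}$. □

**PROOF OF COROLLARY 2.** The data $D\equiv1$ of a regular simplex are interior to the cone of squared Euclidean distance matrices. For any real $D$, the data $D+c$ are therefore squared Euclidean for all large $c$, locally uniformly in $D$. Extend the rule by assigning to $D$ the set $F_K(D+c)$. This is well defined, admissible, and shift invariant, so Theorem 3 applies. □
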